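# A SLIDING-WINDOW PROOF OF THE VALIDITY OF SIMULATION-FREE DIFFUSION LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Diffusion losses test a candidate solution of a nonlinear partial differential equation (PDE) by integrating its residual along random paths over a window of length $\ell$. The validity theorem of Anonymous (2026) asserts that such a loss vanishes exactly at solutions, and that its rescaled interior term tends to the mean squared residual as $\ell\to0$. The difficulty is that an integral can vanish by cancellation. Earlier arguments exclude this through the theory of backward stochastic differential equations (BSDEs), or avoid it by shrinking the window.

We slide the window instead, which reduces the question to one line of calculus. This proves the entire theorem, for every admissible path law, when the starting time is uniform and independent of the path. The same idea proves the equivalence for Brownian motions and Brownian bridges. If the path may depend arbitrarily on the starting time, both assertions are false. We give counterexamples and prove corrected versions in that generality.

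## 1 INTRODUCTION

Neural PDE solvers replace an equation by a loss, whose zeros ought to be exactly the solutions. For physics-informed neural networks (PINNs) this is immediate, since the residual is penalized pointwise (Raissi et al., 2019). For losses built from random paths (E et al., 2017; Nüsken & Richter, 2023) it needs an argument. This note gives an elementary one.

On a domain $\Omega\subset\mathbb R^d$, the problem to be solved is

$$(\partial_t+L)V+h(x,t,V,\sigma^\top\nabla V)=0\quad\text{on }\Omega\times[0,T),\tag{1a}$$

$$V(\cdot,T)=f\ \text{ on }\Omega,\qquad V=g\ \text{ on }\partial\Omega\times[0,T],\tag{1b}$$

with $L=\frac12\operatorname{tr}(\sigma\sigma^\top\nabla^2)+b\cdot\nabla$. A candidate $\varphi$ has residual and interior PINN loss

$$\rho_\varphi:=(\partial_t+L)\varphi+h(\cdot,\cdot,\varphi,\sigma^\top\nabla\varphi),\qquad \mathcal L^{\rm PINN}_{\rm int}(\varphi):=\int\rho_\varphi^2\,\mathrm d\nu,$$

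where $\nu$ is a probability measure with full support in $\Omega\times[0,T]$.

The loss $\mathcal L_\ell$ of Anonymous (2026) samples a path $Z$ and a starting time $t_0$ with $(Z_{t_0},t_0)\sim\nu$. Its interior term $\mathcal L_{{\rm int},\ell}$ is the mean square of $\int\rho_\varphi(Z_s,s)\,\mathrm ds$ over a window of length $\ell$ beginning at $t_0$. Their main theorem, Proposition 2.4, makes two assertions:

$$\mathcal L_\ell(\varphi)=0\iff\varphi\text{ solves (1)},\tag{2}$$

$$\ell^{-2}\mathcal L_{{\rm int},\ell}(\varphi)\longrightarrow\mathcal L^{\rm PINN}_{\rm int}(\varphi)\quad\text{as }\ell\to0.\tag{3}$$

Our observation is the following. Let $G$ be a primitive of the residual along one path. If all windows have integral zero, then $G(t)=G((t+\ell)\wedge T)$. Finitely many such steps lead from any $t$ to $T$. Hence $G$ is constant, and the residual $G'$ is zero.

The source does not specify how $t_0$ and $Z$ depend on each other, and the answer matters.

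- If $t_0$ is independent of $Z$, then (2) holds for each $\ell$ and every admissible path law. If $t_0$ is also uniform, then (3) holds without further hypotheses (Theorem 2.4).
- For Brownian motions, nondegenerate diffusions and Brownian bridges started at time $t_0$, (2) holds for each $\ell$ (Propositions 2.6 and 2.7).
- For arbitrary dependence, **(2) and (3) are false as stated** (Section 3). They become true if (2) refers to all small $\ell$ and (3) carries a domination hypothesis (Theorem 2.4). The source's proof uses both modifications implicitly.

### 1.1 Related work

**Validity of path-based losses.** Nüsken & Richter (2023, Proposition 3.4) prove (2) when $Z$ is the diffusion generated by $L$. They use BSDE well-posedness, and assume Lipschitz and growth conditions and a unique classical solution. Richter & Berner (2022) identify the minimizer of the BSDE loss for linear equations.

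**Short windows.** Anonymous (2026) introduce general semimartingale samplers and the identity in Proposition 2.2, which we reprove. They obtain (2) by dividing by $\ell$ and letting $\ell\to0$, although the hypothesis of (2) concerns one value of $\ell$. Our treatment of shrinking windows is their argument with Fatou's lemma added. The upper bound used for (3) is the Jensen comparison between BSDE and PINN losses found in Park & Tu (2025).

**Moving averages and conditioned paths.** A continuous function on $\mathbb R$ with zero integral over every interval of length $\ell$ is periodic. This is the classical one-dimensional case of the Pompeiu problem (see Zalcman, 1980), and our Lemma 2.3 is its version with a terminal time. Our first counterexample is inspired by Gaussian processes conditioned to have zero area (Görgens, 2013; Sottinen & Yazigi, 2014).

## 2 VALIDITY OF THE DIFFUSION LOSS

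Throughout, the coefficients and data are continuous, and $\varphi\in\mathcal F:=C^{2,1}(\Omega\times[0,T])\cap C(\overline\Omega\times[0,T])$. Further conventions are collected in App. A.

**Definition 2.1** (Admissible sampler, free anchor). The joint law $\mathbb Q$ of a path $Z$ and a time $t_0\in[0,T)$ is *admissible* if $Z$ is a continuous semimartingale with

$$\mathrm d\langle Z^i,Z^j\rangle_s=(\sigma\sigma^\top)_{ij}(Z_s,s)\,\mathrm ds,\tag{4}$$

and the *anchor* $(z_0,t_0):=(Z_{t_0},t_0)$ has law $\nu$. The anchor is *free* if, given $Z$, the time $t_0$ falls with positive probability into every open interval that $Z$ spends in $\Omega$.

Admissibility is the notion of Anonymous (2026). If $t_0$ is independent of $Z$, the anchor is free, because $\nu$ has full support.

Let $\tau$ be the first exit time from $\Omega$ after $t_0$, and put $r:=(t_0+\ell)\wedge T$ and $\mathcal T:=r\wedge\tau$. The residual of the window is

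$$R_\ell:=\varphi(Z_{\mathcal T},\mathcal T)-\varphi(z_0,t_0)-\int_{t_0}^{\mathcal T}\nabla\varphi\cdot\mathrm dZ_s+\int_{t_0}^{\mathcal T}\big(b\cdot\nabla\varphi+h(\cdot,\cdot,\varphi,\sigma^\top\nabla\varphi)\big)\,\mathrm ds,\tag{5}$$

with integrands evaluated at $(Z_s,s)$. The loss is

$$\mathcal L_\ell:=\alpha_{\rm int}\mathcal L_{{\rm int},\ell}+\alpha_T\mathcal L_T+\alpha_b\mathcal L_b,\qquad\mathcal L_{{\rm int},\ell}:=\mathbb E[R_\ell^2].$$

The weights are positive, and $\mathcal L_T,\mathcal L_b$ are the mean squared errors in the two conditions (1b), under laws of full support.

**Proposition 2.2** (Residual identity). *For admissible $\mathbb Q$, almost surely $R_\ell=\int_{t_0}^{\mathcal T}\rho_\varphi(Z_s,s)\,\mathrm ds$.*

This is Itô's formula; see App. B.1. The next lemma is what excludes cancellation.

**Lemma 2.3** (Sliding window). *Let $\ell>0$ and let $G:[a,c]\to\mathbb R$ be continuous. If $G(t)=G((t+\ell)\wedge c)$ for a dense set of $t$, then $G$ is constant.*

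*Proof.* By continuity the identity holds for all $t$, and iterating it gives $G(t)=G(c)$. □

**Theorem 2.4** (Validity). *Let $\varphi\in\mathcal F$ and fix an admissible $\mathbb Q$.*

*(i) If the anchor is free, then (2) holds for each $\ell>0$.*

*(ii) For any anchor, $\varphi$ solves (1) if and only if $\mathcal L_\ell(\varphi)=0$ along some sequence $\ell\to0$. In that case $\mathcal L_\ell(\varphi)=0$ for every $\ell$.*

*(iii) The limit (3) holds if $t_0$ is uniform and independent of $Z$. It holds for any anchor if one integrable random variable dominates $R_\ell^2/\ell^2$ for all small $\ell$, for instance if $\rho_\varphi$ is bounded.*

The proof is in App. B.1. Part (i) applies Lemma 2.3 along each sampled path.

**Remark 2.5** (What the proof uses). After Itô's formula, (i) needs only Lemma 2.3 and the fundamental theorem of calculus. The candidate is never compared with a true solution. Thus no BSDE, existence or uniqueness theorem, Markov property, or Lipschitz or growth condition enters. The choice $\ell\ge T$ gives the BSDE loss.

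A process started afresh at time $t_0$ need not have a free anchor. For the following samplers we slide the window along constant paths instead.

### 2.1 Brownian motion

**Proposition 2.6** (Unconditioned samplers). *Suppose that, given its anchor, $Z$ solves either*

*(a) $\mathrm dZ_s=\sigma(s)\,\mathrm dW_s$, with $\sigma$ independent of $x$ and possibly singular, or*

*(b) $\mathrm dZ_s=b(Z_s,s)\,\mathrm ds+\sigma(Z_s,s)\,\mathrm dW_s$, with $\sigma$ invertible and $b,\sigma$ Lipschitz in $x$, uniformly in time.*

*Then (2) holds for each $\ell>0$.*

The proof in App. B.2 uses only that $Z$ can stay arbitrarily close to its starting point.

### 2.2 Brownian bridges

Let $\sigma=\sigma(s)$ be invertible and fix $\ell>0$. Draw times $t_0<t_1<\dots<t_m=r$ and points $y_0=z_0$, $y_1,\dots,y_{m-1}\in\Omega$ and $y_m\in\mathbb R^d$. Their joint law is arbitrary, subject to $(z_0,t_0)\sim\nu$. Given these *pins*, let $Z$ join them by independent bridges of the process $\int\sigma\,\mathrm dW$. This covers interior bridges, exit bridges ($y_m\in\partial\Omega$) and chains.

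**Proposition 2.7** (Bridge samplers). *For every such sampler, (2) holds.*

The proof in App. B.2 shows that zero loss makes $\rho_\varphi$ independent of $x$, and then applies Lemma 2.3.

**Remark 2.8** (Boundary data in the residual). The source replaces $\varphi$ by $g$ at endpoints lying on $\partial\Omega$. This leaves the zeros of $\mathcal L_\ell$ unchanged, because $\mathcal L_b=0$ already forces $\varphi=g$ there.

## 3 COUNTEREXAMPLES

Both examples concern the heat equation $\partial_tV+\frac12\partial_x^2V=0$ on $\Omega=\mathbb R$, with $f=0$.

### 3.1 Zero loss at a non-solution: Paths of zero area

The function $\varphi(x,t)=(t-T)x$ meets the terminal condition and has $\rho_\varphi=x$. Fix $\ell>0$, take $t_0$ uniform and independent of $W$, and set $X_s=t_0+W_s$. On $[t_0,r]$, let $Y$ be the bridge from $X_{t_0}$ to $0$ driven by the same noise, so that

$$\mathrm dY_s=-\frac{Y_s}{r-s}\,\mathrm ds+\mathrm dW_s,\qquad D_s:=X_s-Y_s=\int_{t_0}^s\frac{Y_u}{r-u}\,\mathrm du .$$

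Given $(X_{t_0},t_0)$, the mean of $|Y_u|$ is $O(\sqrt{r-u})$. Hence $D$ has finite variation up to time $r$. Extend $D$ continuously by constants outside $[t_0,r]$, and put $Z:=X-2D$.

Then $Z$ is a continuous semimartingale with $\langle Z\rangle_s=s$. Given $t_0$, the point $z_0$ has law $\mathcal N(t_0,t_0)$, so the anchor has full support and the sampler is admissible. Since $t_0=Z_0$, it can even be realized on path space alone.

Inside the window,

$$\frac{\mathrm d}{\mathrm ds}\big[(r-s)D_s\big]=Y_s-D_s=Z_s .$$

The bracket vanishes at both ends, so $R_\ell=\int_{t_0}^rZ_s\,\mathrm ds=0$. Thus $\mathcal L_\ell(\varphi)=0$, and (2) fails.

### 3.2 No short-window limit: A fast-growing residual

Take $\varphi=\varphi(x)$ with $\varphi''=2e^{x^4}$, so that $\rho_\varphi=e^{x^4}$. Let $\nu$ have density proportional to $e^{-3x^4}$, and let $Z$ be Brownian motion started at the anchor. Then $\mathcal L^{\rm PINN}_{\rm int}(\varphi)$ is finite. However, $\mathbb E\,e^{\xi^4}=\infty$ for every nondegenerate Gaussian $\xi$. By Tonelli's theorem $\mathbb E R_\ell=\infty$, so $\mathcal L_{{\rm int},\ell}(\varphi)=\infty$ for every $\ell$, and (3) fails.

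## 4 CONCLUSION

A diffusion loss is valid at a single window length when its windows can be laid end to end along a path. Free anchors permit this for every admissible process, and Brownian samplers permit it along constant paths. The quadratic variation alone does not guarantee it.

Propositions 2.6(b) and 2.7 assume that $\sigma$ is invertible. For singular $\sigma$ we claim only Theorem 2.4 for those samplers, so we do not reprove the degenerate case of Nüsken & Richter (2023).

## A SETTING AND NOTATION

The domain $\Omega$ is open and connected; connectedness is used only in Proposition 2.7. We write $W$ for standard Brownian motion and abbreviate $\rho=\rho_\varphi$, a continuous function on $\Omega\times[0,T]$. Path spaces carry the uniform norm. The samplers of Sections 2.1 and 2.2 need only be specified on the window.

We exclude $t_0=T$ because the window is then empty. Discarding such anchors does not change the zeros of the loss.

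Derivatives of $\varphi\in\mathcal F$ may blow up at $\partial\Omega$. We therefore read (5), and the integral in Proposition 2.2, as limits as the endpoint increases to $\mathcal T$. If there is no finite limit, we set $R_\ell^2=\infty$. This agrees with (5) whenever its terms are defined.

## B PROOFS

### B.1 Proof of the main result

*Proof of Proposition 2.2.* Choose cutoffs $\chi_n\in C_c^\infty(\Omega)$ equal to $1$ on open sets increasing to $\Omega$, and apply Itô's formula to each $\chi_n\varphi$. By (4), outside one null set,

$$\mathrm d\varphi(Z_s,s)=(\partial_s+L-b\cdot\nabla)\varphi\,\mathrm ds+\nabla\varphi\cdot\mathrm dZ_s$$

on every compact time interval that $Z$ spends in $\Omega$. Substitute this into (5) and let the endpoint increase to $\mathcal T$. □

*Proof of Theorem 2.4.* By Proposition 2.2, a solution has zero loss for every $\ell$. A continuous function that vanishes almost everywhere for a law of full support vanishes everywhere. Hence zero loss implies (1b), and it implies (1a) once we show that $\rho(z_0,t_0)=0$ almost surely.

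(i) Suppose $\mathcal L_\ell(\varphi)=0$. For almost every path $Z$, we have $R_\ell=0$ almost surely given $Z$. Fix such a path and any $a<T$ with $Z_a\in\Omega$. Let $c$ be the first exit time after $a$, capped at $T$, and put

$$G(t):=\int_a^t\rho(Z_s,s)\,\mathrm ds,\qquad a\le t<c.$$

Since the anchor is free, the window starting at $t$ has integral zero for a dense set of $t\in[a,c)$. Any one such $t>c-\ell$ shows that $G$ extends continuously to $c$. On the dense set, $G(t)=G((t+\ell)\wedge c)$. By Lemma 2.3, $G$ is constant, so $\rho(Z_a,a)=G'(a)=0$. Now take $a=t_0$.

(ii) On each path, $\mathcal T=t_0+\ell$ for small $\ell$, so $R_\ell/\ell\to\rho(z_0,t_0)$. Fatou's lemma gives

$$\mathcal L^{\rm PINN}_{\rm int}(\varphi)\le\liminf_{\ell\to0}\ell^{-2}\mathcal L_{{\rm int},\ell}(\varphi).\tag{6}$$

If the loss vanishes along a sequence $\ell\to0$, then $\rho(z_0,t_0)=0$ almost surely.

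(iii) Under the domination hypothesis, use dominated convergence in place of Fatou's lemma. If $t_0$ is uniform and independent of $Z$, put $u(s)=\rho(Z_s,s)$ when $s\le T$ and $Z_s\in\Omega$, and $u(s)=0$ otherwise. The Cauchy–Schwarz inequality and Tonelli's theorem give

$$\mathbb E[R_\ell^2]\le\frac{\ell}{T}\,\mathbb E\int_0^T\!\!\int_t^{t+\ell}u(s)^2\,\mathrm ds\,\mathrm dt\le\frac{\ell^2}{T}\,\mathbb E\int_0^Tu(s)^2\,\mathrm ds=\ell^2\mathcal L^{\rm PINN}_{\rm int}(\varphi).$$

Together with (6), this proves (3), even when the limit is infinite. □

### B.2 Proofs for the Brownian samplers

We use one classical result, which Theorem 2.4 does not need.

**Support theorem** (Stroock & Varadhan, 1972). *Under the hypotheses of Proposition 2.6(b), the diffusion started at $(x,t)$ gives positive probability to every neighborhood of every continuous path $[t,t']\to\mathbb R^d$ starting at $x$.*

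The usual statement assumes bounded, uniformly elliptic coefficients. Ours reduces to it, since a bounded neighborhood of a path involves the coefficients only on a compact set.

Bridges inherit this property. Let $U$ be the driftless process on $[t,t']$, and put $C(s)=\int_t^s\sigma\sigma^\top$. Its bridge to $y$ is $U_s+C(s)C(t')^{-1}(y-U_{t'})$. This is a continuous function of $U$ that fixes every path ending at $y$. A bridge therefore has full support among the paths with its endpoints.

As in App. B.1, it suffices in both propositions to deduce $\rho\equiv0$ from $R_\ell=0$ almost surely.

*Proof of Proposition 2.6.* Given the anchor $(x,t)$ and any $\varepsilon>0$, the path stays within $\varepsilon$ of $x$ on $[t,r]$ with positive probability. In case (b), this is the support theorem. In case (a) we use a standard Gaussian argument. By separability, some ball of radius $\varepsilon/2$ in path space has positive probability for $U=Z-x$. For an independent copy $U'$, the process $(U-U')/\sqrt2$ has the law of $U$, and its norm is below $\varepsilon$ when both copies lie in that ball.

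For small $\varepsilon$, such paths do not leave $\Omega$. Letting $\varepsilon\to0$ in $R_\ell=0$ gives

$$\int_t^{(t+\ell)\wedge T}\rho(x,s)\,\mathrm ds=0$$

for $\nu$-almost every $(x,t)$, and hence for all $(x,t)$ by continuity. For each $x$, apply Lemma 2.3 to $G(t)=\int_0^t\rho(x,s)\,\mathrm ds$ and differentiate. □

*Proof of Proposition 2.7.* For almost every choice of pins, $R_\ell=0$ almost surely given the pins. Condition on such a choice.

*Step 1: $\rho$ does not depend on $x$.* Fix $c\in(t_0,t_1)$. Since $Z_c$ has a positive density, there is $y\in\Omega$ such that $R_\ell=0$ almost surely given $Z_c=y$. Under this conditioning, $\gamma:=Z|_{[t_0,c]}$ is a bridge from $z_0$ to $y$, independent of the rest of the path. When $\gamma$ stays in $\Omega$, the residual $R_\ell$ is the sum of

$$H(\gamma):=\int_{t_0}^c\rho(\gamma_s,s)\,\mathrm ds$$

and a function of the rest of the path. By Fubini's theorem, $H$ takes one value on almost all such $\gamma$. Paths in $\Omega$ from $z_0$ to $y$ form a relatively open set on which $H$ is continuous. By full support, $H$ takes that value on all of them.

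Let $x\in\Omega$ and $v\in(t_0,c)$. Consider a path that runs from $z_0$ to $x$, waits until time $v$, runs to $y$, and waits there. Make the two runs ever faster along fixed curves in $\Omega$. In the limit, the common value of $H$ equals

$$\int_{t_0}^v\rho(x,s)\,\mathrm ds+\int_v^c\rho(y,s)\,\mathrm ds .$$

Differentiating in $v$ gives $\rho(x,v)=\rho(y,v)$. Letting $v\downarrow t_0$ shows that $\rho(\cdot,t_0)$ is constant. The times $t_0$ so obtained are dense in $[0,T]$, so $\rho(x,s)=\rho(s)$ everywhere.

*Step 2: sliding the window.* With $G(t)=\int_0^t\rho(s)\,\mathrm ds$, the identity $R_\ell=0$ reads $G(\mathcal T)=G(t_0)$. For each small $\delta>0$, some continuous path through the pins stays in $\Omega$ on $[t_0,r-\delta]$. By full support, $\mathcal T>r-\delta$ with positive probability. Letting $\delta\to0$ gives $G(t_0)=G((t_0+\ell)\wedge T)$ for a dense set of $t_0$. By Lemma 2.3, $G$ is constant, so $\rho\equiv0$. □
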